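\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{result}{Result}

\begin{document}

\title{From an equal start, payoffs in extended replicator dynamics never correlate negatively with adaptation rates of players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixture of fast and slow imitators damps oscillations in cyclic games. We ask which of them earn more in Masuda's extended replicator dynamics. If all classes of players start with the same distribution of strategies, the covariance between the adaptation rate and the accumulated payoff equals a mutual information plus a nonnegative dissipation. This holds in every game, and payoffs may depend on time. With two rates, slow adaptors are therefore never ahead. This property singles out the imitation rules whose net switching rate is proportional to the payoff difference. With more rates, an equal start, and a convex rule, the fastest class earns the most if the rates lie within a factor of $2$, and payoffs are completely ordered by speed if the rates lie within a factor of $4/3$. Under weak selection, the exact factor for complete ordering is $2$. When rates are heritable and payoffs are uniformly continuous in time, the fastest class takes over unless payoff differences among the strategies in use die out. We prove this for two rates, and for any number of rates if reproduction is sufficiently slow relative to mistaken imitation.
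\end{abstract}

\section{Introduction}

Players who learn from one another do so at different speeds, and such differences affect collective behavior. Unequal rates of strategy transfer raise cooperation in spatial games (Szolnoki and Szab\'o, 2007) and alter fixation in finite populations (Zhang et al., 2016). Unequal learning rates can lead gradient learners in the iterated Prisoner's Dilemma to generous tit-for-tat instead of defection (Wolfe and Plotkin, 2026).

Speed is particularly relevant when the best strategy keeps changing. This happens in rock-scissors-paper (RSP) competition, which has been observed in lizards (Sinervo and Lively, 1996) and in public goods experiments (Semmann et al., 2003). Masuda (2008) extended the replicator dynamics to a well-mixed population of fast and slow imitators. He showed that the mixture stabilizes the coexistence equilibrium of the RSP game.

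What do the slow players receive for the stability that they provide? Masuda noted that they lose when one strategy is dominant. He suggested that, under cyclic competition, slowness need not be costly and might pay in the long run. The suggestion is plausible, because the strategy that fast players rush into is the next one to be exploited. However, the payoffs of the two groups were not calculated. The answer also bears on whether the heterogeneity can survive natural selection.

The closest payoff comparisons that we know concern other settings. Schlag (1998) characterized the imitation rules that raise the expected payoff at the next revision; their net switching rate is proportional to the payoff difference. Duersch et al.\ (2012) studied when one imitator can be exploited by one opponent. Abdelraouf and Shamma (2026) compared the accumulated rewards of a replicator learner and its anticipatory variants facing the same payoffs. Ashkenazi-Golan et al.\ (2026) studied the choice of learning rates by pricing algorithms, where the value of speed depends on the game. These studies do not compare groups that revise at different rates and copy one another.

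In this work, we make this comparison for arbitrary games, supposing that the groups start alike. We show that the covariance between speed and accumulated payoff is nonnegative, which rules out the suggested advantage in Masuda's two-rate model. We then show that this property is special to Schlag's proportional rules. With three or more rates, a slower group can beat a faster one, and we give conditions on the rates that prevent this. Finally, we let the rates be inherited and apply the results to the RSP games.

\section{Model}

\subsection{Extended replicator dynamics}

Consider an infinite population with $m$ strategies and $k\ge2$ classes of players. Class $a$ has size $w_a>0$ and adaptation rate $\beta_a$, where $\sum_aw_a=1$ and $0<\beta_1<\dots<\beta_k$. Its distribution of strategies is $y_a=(y_{a1},\dots,y_{am})$, and that of the whole population is $x=\sum_aw_ay_a$.

We treat the payoff $f_i(t)$ of strategy $i$ as an arbitrary bounded and piecewise continuous function of time. A game with continuous payoff functions is covered by evaluating them along the trajectory. We set
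\[
\bar f=\sum_ix_if_i,\qquad F_i=x_i(f_i-\bar f),\qquad M=\sup_{t,i,j}|f_i-f_j|.
\]

A player of class $a$ with strategy $j$ switches to strategy $i$ at rate $\beta_ax_iG_{ij}$, where $G_{ij}=G(f_i-f_j)$. Except in Sec.~\ref{sub:rules}, the function $G$ is nonnegative and nondecreasing, and it satisfies
\begin{equation}
G(s)-G(-s)=s.\label{eq:G}
\end{equation}
These conditions imply $|G(s)-G(s')|\le|s-s'|$. They include $G(s)=s_+=\max(s,0)$, which Masuda (2008) used in simulations, and the smooth functions of his analysis, such as $\log(1+e^s)$. The dynamics are
\begin{equation}
\dot y_a=\beta_aQy_a,\qquad (Qv)_i=\sum_j\left(x_iG_{ij}v_j-x_jG_{ji}v_i\right).\label{eq:dyn}
\end{equation}
Masuda's equations are the case $k=2$ and $w_1=w_2$, up to the unit of time. We assume $y_{ai}(0)>0$ for all $a$ and $i$, and Eq.~(\ref{eq:dyn}) preserves this positivity.

We will repeatedly use two identities. For any vectors $z$ and $v$,
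\begin{equation}
\sum_iz_i(Qv)_i=\sum_{i,j}x_iG_{ij}v_j(z_i-z_j),\label{eq:parts}
\end{equation}
and Eq.~(\ref{eq:G}) gives
\begin{equation}
Qx=F.\label{eq:Qx}
\end{equation}
The letter $C$ denotes positive constants that do not depend on time.

\subsection{Accumulated payoffs}

The excess payoff of class $a$ and its accumulated value are
\[
\pi_a=\sum_iy_{ai}(f_i-\bar f),\qquad \Pi_a(T)=\int_0^T\pi_a\,dt.
\]
Because $\sum_aw_a\Pi_a=0$, the covariance between the adaptation rate and the accumulated payoff is $\sum_aw_a\beta_a\Pi_a$. We speak of an \emph{equal start} if $y_a(0)=x(0)$ for every $a$.

If players imitated only within their own class, the comparison would be elementary. From an equal start, class $a$ would accumulate the total payoff $\beta_a^{-1}\log\sum_ix_i(0)\exp(\beta_a\int_0^Tf_i\,dt)$, which is nondecreasing in $\beta_a$ by the power mean inequality. Imitation across classes destroys this formula. It can also destroy the monotonicity, as we show in Sec.~\ref{sub:reversal}.

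\section{Analysis of accumulated payoffs}

\subsection{Covariance between the rate and the payoff}\label{sub:cov}

Let $r_{ai}=y_{ai}/x_i$, and define
\begin{gather*}
I_a=\sum_iy_{ai}\log r_{ai},\qquad I=\sum_aw_aI_a,\\
E_a=\sum_{i,j}x_ix_jG_{ij}\left(r_{aj}\log\frac{r_{aj}}{r_{ai}}-r_{aj}+r_{ai}\right).
\end{gather*}
The quantity $I$ is the mutual information between the class and the strategy of a random player, so that $0\le I\le\log k$. Each term of $E_a$ is nonnegative, and it vanishes only if $G_{ij}=0$ or $r_{ai}=r_{aj}$. This is the dissipation that appears in the H-theorem for Markov processes (Morimoto, 1963).

\begin{result}\label{res:cov}
For every solution of Eq.~(\ref{eq:dyn}) and every $T>0$,
\begin{equation}
\sum_aw_a\beta_a\Pi_a(T)=I(T)-I(0)+\int_0^T\sum_aw_a\beta_aE_a\,dt.\label{eq:law}
\end{equation}
From an equal start, this covariance is nonnegative. It is then zero only if all strategies earn the same payoff at almost every time in $[0,T]$.
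\end{result}

To prove this, we apply Eq.~(\ref{eq:parts}) twice and then Eq.~(\ref{eq:Qx}):
\begin{align*}
\sum_i(Qy_a)_i\log r_{ai}
&=\sum_{i,j}x_ix_jG_{ij}r_{aj}\log\frac{r_{ai}}{r_{aj}}\\
&=-E_a+\sum_{i,j}x_ix_jG_{ij}(r_{ai}-r_{aj})\\
&=-E_a+\sum_ir_{ai}F_i=-E_a+\pi_a.
\end{align*}
Therefore,
\begin{equation}
\dot I_a=\beta_a(\pi_a-E_a)-\sum_ir_{ai}\dot x_i.\label{eq:Ia}
\end{equation}
We multiply by $w_a$ and sum over $a$. The last term disappears because $\sum_aw_ar_{ai}=1$, and integration yields Eq.~(\ref{eq:law}).

An equal start means $I(0)=0$. Suppose that the covariance is zero, although the payoffs are continuous and not all equal throughout some subinterval of $[0,T]$. At each such time, the graph that joins strategies with different payoffs is connected, and $G_{ij}$ or $G_{ji}$ is positive on every edge. Hence $E_a=0$ forces $y_a=x$ for every $a$ on the subinterval. This contradicts $\dot y_a=\beta_aF$ with $F\ne0$, and the proof is complete.

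For two classes, the covariance equals $w_1w_2(\beta_2-\beta_1)(\Pi_2-\Pi_1)$. From an equal start, the slow class falls behind as soon as payoffs differ, and it never catches up. From any start,
\[
\Pi_1(T)-\Pi_2(T)\le\frac{\log2}{w_1w_2(\beta_2-\beta_1)},
\]
so the slow class cannot have a higher long-run payoff per unit time.

\subsection{Other imitation rules}\label{sub:rules}

One might think that Result~\ref{res:cov} only reflects the tendency of players to move toward better strategies. To see that it does not, let $G$ be any continuous nonnegative function such that $\psi(s)=G(s)-G(-s)$ is positive for $s>0$.

\begin{result}\label{res:rules}
Fix the rates and sizes of two classes. If $\psi$ is linear, then $\Pi_2(T)\ge\Pi_1(T)$ from an equal start, for all payoffs and all $T$. If $\psi$ is not linear, the lead $\Pi_1(T)-\Pi_2(T)$ from an equal start can be made arbitrarily large. Two strategies suffice, with a time-dependent payoff difference that takes four fixed values.
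\end{result}

The second case includes the widely used Fermi rule $G(s)=1/(1+e^{-s})$.

The proof of Result~\ref{res:cov} used only $G_{ij}\ge0$ and $G_{ij}-G_{ji}=f_i-f_j$. The first statement therefore follows by rescaling $G$ and the rates.

If $\psi$ is not linear, there are $s_1,s_2>0$ with $\psi(s_1)/s_1>\psi(s_2)/s_2$. We can then choose $\theta\in(0,1)$ such that
\[
p=\theta\psi(s_1)-(1-\theta)\psi(s_2)>0,\qquad q=(1-\theta)s_2-\theta s_1>0.
\]
In mode $+$, let $f_1-f_2$ alternate rapidly between $s_1$ and $-s_2$, spending a fraction $\theta$ of the time at $s_1$. In mode $-$, reverse both signs. For any fixed finite schedule of modes, the solution and the accumulated payoffs converge to those of the averaged system as the period of alternation tends to zero.

The averaged switching rates satisfy $\overline G_{12}-\overline G_{21}=\pm p$. Equation~(\ref{eq:law}) thus holds in the averaged system for an apparent payoff difference $\pm p$. The true mean difference is $\mp q$, so the true value of $\Pi_2-\Pi_1$ is $-q/p$ times the apparent one. It suffices to find a schedule for which $\int_0^\infty E_1\,dt=\infty$.

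Let $z_i=\sum_aw_ay_{ai}/\beta_a$. Then $\beta_1z_i\le x_i\le\beta_2z_i$ and $\dot z_1=-\dot z_2=\pm px_1x_2$. For each unit time interval, select the mode that increases whichever of $z_1$ and $z_2$ is smaller at its beginning. The other variable retains at least a fraction $e^{-p\beta_2}$ of its value. Hence $x_1x_2$ stays bounded away from zero. The difference $\delta=y_{21}-y_{11}$ obeys
\[
\dot\delta=\pm(\beta_2-\beta_1)px_1x_2+O(|\delta|).
\]
Integrating this equation shows that $\max|\delta|\ge1/C$ on each unit interval. Because $\dot\delta$ is bounded, $\int_0^\infty\delta^2dt=\infty$. Finally, $|r_{11}-r_{12}|=w_2|\delta|/(x_1x_2)$, both ratios are at most $1/w_1$, and one of $\overline G_{12}$ and $\overline G_{21}$ is at least $p$. Thus $E_1\ge\delta^2/C$, which proves Result~\ref{res:rules}.

\subsection{Ranking of three or more classes}\label{sub:rank}

We return to Eq.~(\ref{eq:G}). When $k\ge3$, a positive covariance does not tell which of two given classes earns more. The next result does so under conditions on the rates.

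\begin{result}\label{res:rank}
Suppose an equal start, and let $a<b$. The inequality
\begin{equation}
\Pi_b(T)-\Pi_a(T)\ge\frac1{2(\beta_b-\beta_a)}\sum_i\frac{(y_{bi}(T)-y_{ai}(T))^2}{x_i(T)}\label{eq:rank}
\end{equation}
holds for all $T$ in each of the following cases.
\begin{enumerate}
\item[(i)] The function $G$ is convex, $\beta_k\le2\beta_1$, and $\beta_a+\beta_b\ge\frac32\beta_k$.
\item[(ii)] We have $\beta_a+\beta_b>\beta_k$, and selection is weak. By this we mean that $G(0)>0$ and that $M/G(0)$ is below a positive threshold depending only on the rates and the class sizes.
\end{enumerate}
\end{result}

For convex $G$ and payoffs of any size, the fastest class therefore earns the most if $\beta_k\le2\beta_1$, and $\Pi_1\le\dots\le\Pi_k$ if $\beta_k\le\frac43\beta_1$. Under weak selection, the fastest class earns the most whatever the rates are, and the ordering is complete if $\beta_k\le2\beta_1$.

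The proof rests on a symmetry of $Q$. Call a vector \emph{tangent} if its components sum to zero. For tangent vectors $u$ and $v$, set
\[
\langle u,v\rangle=\sum_i\frac{u_iv_i}{x_i},\qquad
[u,v]=-\langle u,Qv\rangle=\sum_i\frac{D_iu_iv_i}{x_i}-\sum_{i,j}u_iG_{ij}v_j,
\]
where $D_i=\sum_jx_jG_{ji}$. The first form is the metric of Shahshahani (1979). The second is symmetric, although switching is in general not a reversible Markov process, because
\[
[v,u]-[u,v]=\sum_{i,j}u_i(f_i-f_j)v_j=0.
\]
The metric changes with $x$. We assume for the moment that there is a constant $\gamma\ge0$ such that
\begin{equation}
\gamma\le\min\{\beta_1,\ \beta_a+\beta_b-\beta_k\}\label{eq:gamma}
\end{equation}
and such that, at all times and for all tangent $u$,
\begin{equation}
[u,u]\ge0,\qquad -\sum_i\frac{u_i^2\dot x_i}{x_i^2}\le2\gamma[u,u].\label{eq:metric}
\end{equation}
We first deduce Eq.~(\ref{eq:rank}) by constructing a storage function in the sense of Willems (1972). We then find $\gamma$ in the two cases.

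\paragraph{The storage function.}
Let $\delta=y_b-y_a$ and $\Delta=\beta_b-\beta_a$. Fix any class $c$, and set
\[
R=\beta_a+\beta_b-\beta_c,\qquad P=(\beta_a-\beta_c)(\beta_b-\beta_c).
\]
Define a tangent vector $\eta$ by
\[
\dot\eta=\beta_cQ\eta+Q\delta,\qquad\eta(0)=0.
\]
The vector $v=(\beta_b-\beta_c)y_a-(\beta_a-\beta_c)y_b-\Delta y_c$ vanishes at $t=0$ and satisfies $\dot v=\beta_cQv-PQ\delta$. Hence $v=-P\eta$. Because $\beta_by_b-\beta_ay_a=R\delta+v+\Delta y_c$, we obtain
\[
\dot\delta=RQ\delta-PQ\eta+\Delta Qy_c.
\]
Let $S_c=\frac12\langle\delta,\delta\rangle+\frac12|P|\langle\eta,\eta\rangle$. The symmetry of $[\cdot,\cdot]$ and Eq.~(\ref{eq:metric}) give
\begin{equation}
\begin{split}
\dot S_c\le{}&\Delta\langle\delta,Qy_c\rangle\\
&-\Bigl\{(R-\gamma)[\delta,\delta]+(|P|-P)[\delta,\eta]+|P|(\beta_c-\gamma)[\eta,\eta]\Bigr\}.
\end{split}\label{eq:storage}
\end{equation}
By Eq.~(\ref{eq:gamma}), $R-\gamma$ and $\beta_c-\gamma$ are nonnegative. If $P\ge0$, the expression in braces is therefore nonnegative. If $P<0$, the same conclusion follows from the Cauchy--Schwarz inequality for $[\cdot,\cdot]$, because
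\[
(R-\gamma)(\beta_c-\gamma)-|P|=(\beta_a-\gamma)(\beta_b-\gamma)\ge0.
\]
We now average Eq.~(\ref{eq:storage}) over $c$ and use Eq.~(\ref{eq:Qx}):
\[
\frac d{dt}\sum_cw_cS_c\le\Delta\langle\delta,F\rangle=\Delta(\pi_b-\pi_a).
\]
Since $S_c(0)=0$ and $S_c\ge\frac12\langle\delta,\delta\rangle$, Eq.~(\ref{eq:rank}) follows.

\paragraph{Case (i).}
We take $\gamma=\beta_k/2$, which satisfies Eq.~(\ref{eq:gamma}). For tangent $u$, the function $U(s)=\sum_{i:f_i>s}u_i$ has compact support. For every real $\tau$,
\begin{equation}
\sum_{i,j}u_i(f_i-f_j-\tau)_+u_j=-\int U(s+\tau)U(s)\,ds,\label{eq:U}
\end{equation}
because $(f_i-f_j-\tau)_+$ is the length of $\{s:f_j\le s<f_i-\tau\}$. The convex function $G$ has slopes in $[0,1]$. On a bounded interval, it is therefore an affine function plus $\int(s-\tau)_+\,\mu(d\tau)$, where $\mu$ is a nonnegative measure of mass at most one. The affine part contributes nothing to $\sum u_iG_{ij}u_j$. Equation~(\ref{eq:U}) and the Cauchy--Schwarz inequality give
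\[
\sum_{i,j}u_iG_{ij}u_j\le\int U^2ds.
\]

We also have $G_{ij}=(f_i-f_j)_++K_{ij}$, where $K_{ij}=G(-|f_i-f_j|)$ is symmetric and nonnegative. Put $H_i=\sum_jx_jK_{ij}$. Equation~(\ref{eq:U}) with $\tau=0$, together with $2u_iu_j\le x_ju_i^2/x_i+x_iu_j^2/x_j$, gives
\[
\sum_{i,j}u_iG_{ij}u_j\le-\int U^2ds+\sum_i\frac{H_iu_i^2}{x_i}.
\]
Adding the two bounds and noting that $H_i\le D_i$, we obtain
\[
2[u,u]\ge\sum_i(2D_i-H_i)\frac{u_i^2}{x_i}\ge0.
\]
On the other hand, Eq.~(\ref{eq:dyn}) implies
\[
\frac{\dot x_i}{x_i}\ge\beta_1H_i-\beta_kD_i\ge-\gamma(2D_i-H_i).
\]
These two inequalities yield Eq.~(\ref{eq:metric}).

\paragraph{Case (ii).}
Let $g=G(0)$. Because $|G_{ij}-g|\le M$ and $(\sum_i|u_i|)^2\le\langle u,u\rangle$, we have $[u,u]\ge(g-2M)\langle u,u\rangle$.

Fix $i$, and set $e_c=r_{ci}-1$ and $N^2=\sum_cw_ce_c^2$. Note that $\sum_cw_ce_c=0$ and $r_{ci}\le1/w_c$. With constants depending only on the rates and the class sizes, Eq.~(\ref{eq:dyn}) gives
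\begin{gather*}
\frac{\dot x_i}{x_i}=-g\sum_cw_c\beta_ce_c+O(M),\\
\dot e_c=-g\beta_ce_c-(1+e_c)\frac{\dot x_i}{x_i}+O(M).
\end{gather*}
Consequently,
\[
\frac12\frac d{dt}N^2\le-gN^2(\beta_1-\beta_kN)+CMN.
\]
We may assume $M>0$. For small $M/g$, the right-hand side is negative at $N=3CM/(g\beta_1)$. Since $N(0)=0$, this level is never exceeded, and hence $\dot x_i/x_i=O(M)$ at all times. Equation~(\ref{eq:metric}) thus holds with $\gamma=O(M/g)$, which satisfies Eq.~(\ref{eq:gamma}) when $M/g$ is small enough. This completes the proof of Result~\ref{res:rank}.

\section{Analysis of heritable adaptation rates}

We now let payoffs affect reproduction with strength $\sigma>0$. Offspring inherit both the rate and the strategy of the parent. The densities $n_{ai}=w_ay_{ai}$ obey
\begin{equation}
\dot n_{ai}=\beta_a(Qn_a)_i+\sigma n_{ai}(f_i-\bar f),\label{eq:her}
\end{equation}
so that $\dot w_a=\sigma w_a\pi_a$. An equal start is not required in this section.

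\begin{result}\label{res:her}
Let the payoffs be bounded and uniformly continuous in time, and let all $n_{ai}(0)$ be positive. Suppose that $k=2$ or that $\sigma M<\beta_1G(-M)$. Then $w_k(t)\to1$ or $F(t)\to0$ as $t\to\infty$.
\end{result}

The assumption on the payoffs holds whenever they are continuous functions of $x$. Under either condition of Result~\ref{res:her}, persistent payoff differences among the strategies in use eliminate every class except the fastest.

\subsection{Two rates}

Let $\Delta=\beta_2-\beta_1$, and let $\rho_i=n_{2i}/x_i$ be the proportion of fast adaptors among the users of strategy $i$. Define
\[
h(\rho)=\int_\rho^1\left(\frac{1-s}s\right)^{\sigma/\Delta}ds,\qquad\Phi=\sum_ix_ih(\rho_i).
\]
The function $h$ is decreasing and strictly convex. It satisfies $h(1)=h'(1)=0$ and $\sigma h'=-\Delta\rho(1-\rho)h''$.

Reproduction leaves $\rho_i$ unchanged and contributes $\sigma\sum_ih(\rho_i)F_i$ to $\dot\Phi$. Since $F=Qn_1+Qn_2$, we have $\dot\Phi=\sum_{a,i}\varphi_a(\rho_i)(Qn_a)_i$, where
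\[
\varphi_1=\beta_1(h-\rho h')+\sigma h,\qquad\varphi_2=\beta_2(h+(1-\rho)h')+\sigma h.
\]
The differential equation for $h$ gives
\[
\varphi_1'=-\rho(\beta_2-\Delta\rho)h'',\qquad\varphi_2'=(1-\rho)(\beta_2-\Delta\rho)h''.
\]
By Eq.~(\ref{eq:parts}),
\begin{equation}
\begin{split}
-\dot\Phi&=\sum_{i,j}x_ix_jG_{ij}\int_{\rho_j}^{\rho_i}(s-\rho_j)(\beta_2-\Delta s)h''(s)\,ds\\
&\ge\beta_1\sum_{i,j}x_ix_jG_{ij}J(\rho_i,\rho_j),
\end{split}\label{eq:Phi}
\end{equation}
where $J(\rho,\rho')=\int_{\rho'}^\rho(s-\rho')h''(s)\,ds\ge0$. Thus $\Phi$ is nonincreasing. Jensen's inequality gives $h(w_2)\le\Phi\le\Phi(0)<h(0+)$, so $w_2$ stays bounded away from zero. It remains to show that $\Phi\to0$ if $F\not\to0$.

Recall that $\sum_iF_i=0$ and $F_i=\sum_jx_ix_j(f_i-f_j)$. If $F\not\to0$, uniform continuity provides strategies $i$ and $j$, a constant $\alpha>0$, and infinitely many disjoint intervals of a common length on which $F_i$, $x_i$, $x_j$, and $f_i-f_j$ are all at least $\alpha$. There, $G_{ij}\ge\alpha$ and $G_{il}+G_{lj}\ge\alpha$ for every $l$. By Eq.~(\ref{eq:Phi}), the integrals of
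\[
Y=J(\rho_i,\rho_j)+\sum_lx_l\min\{J(\rho_i,\rho_l),J(\rho_l,\rho_j)\}
\]
over these intervals tend to zero.

The function $J(\rho,\rho')$ is bounded away from zero whenever $|\rho-\rho'|$ is. Hence the integrals of $\sum_lx_l|\rho_l-\rho_i|$ also tend to zero. So do those of $|e|$, where $e=w_1n_2-w_2n_1$ has components $x_l(\rho_l-w_2)$. Because $\dot e$ is bounded, $e\to0$ uniformly on the intervals. Equation~(\ref{eq:her}) gives
\[
\dot e=w_1w_2\Delta F+O(|e|).
\]
Integrating component $i$, and using that $\dot w_1$ is bounded and $w_2$ is bounded below, we find that $w_1\to0$ uniformly on the intervals. In particular, $\rho_i,\rho_j\ge3/4$ on all late intervals.

If $\rho_l\le1/4$, both $J(\rho_i,\rho_l)$ and $J(\rho_l,\rho_j)$ are then at least $J(3/8,\rho_l)$. This quantity is at least $J(3/8,1/4)>0$, and it differs from $h(\rho_l)=J(1,\rho_l)$ by at most $|h'(3/8)|$. It is therefore at least $h(\rho_l)/C$. If $\rho_l>1/4$, we have $h(\rho_l)\le C(1-\rho_l)$. Together, these bounds give $\Phi\le C(Y+w_1)$ on the late intervals. Since $\Phi$ is nonincreasing, $\Phi\to0$, and hence $w_2\to1$.

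\subsection{Any number of rates}

Suppose that $\kappa=\beta_1G(-M)-\sigma M>0$. Let $L(r)=r\log r-r+1\ge0$, so that $I_a=\sum_ix_iL(r_{ai})$. Because $G_{ij}\ge G(-M)$ and $\sum_ix_i\log r_{ai}\le0$,
\[
E_a\ge G(-M)\Bigl(I_a-\sum_ix_i\log r_{ai}\Bigr)\ge G(-M)I_a.
\]
Reproduction adds $\sigma\sum_ix_i(f_i-\bar f-\pi_a)L(r_{ai})\le\sigma MI_a$ to the derivative of $I_a$. It adds $\sigma w_a\sum_ix_i(f_i-\bar f)L(r_{ai})\le\sigma Mw_aI_a$ to that of $w_aI_a$. With $\bar\beta=\sum_aw_a\beta_a$, the calculation in Sec.~\ref{sub:cov} now yields
\begin{equation}
\frac d{dt}\left(\bar\beta-\sigma I\right)\ge\sigma\kappa I.
\end{equation}
Therefore $I$ is integrable on $[0,\infty)$. Since $\dot I$ is bounded above, $I\to0$, and $\bar\beta$ converges. Let $b(t)=\beta_k-\bar\beta$. If $b\to0$, then $w_k\to1$. We suppose that $b\to b_\infty>0$ and show that $F\to0$.

We first show that the fastest class does not die out. The part of $\dot x$ due to imitation is $\bar\beta F+Q\zeta$, where $\zeta=\sum_aw_a\beta_a(y_a-x)$. The number $s_j=\zeta_j/x_j$ is the mean rate of the users of strategy $j$ minus $\bar\beta$. Thus $|s_j|\le\beta_k$, and Pinsker's inequality gives $\sum_jx_js_j^2\le2\beta_k^2I$. In particular, $\zeta\to0$ and $\dot b=-\sigma\sum_i(f_i-\bar f)\zeta_i\to0$.

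Equations~(\ref{eq:parts}) and (\ref{eq:Ia}), with the contribution of reproduction added, give
\[
\dot I_k\le b\pi_k-\kappa I_k+G(M)\sum_{i,j}x_ix_j|s_j|\left(|r_{ki}-1|+|r_{kj}-1|\right).
\]
The inequality $z(r-1)\le L(r)+e^z-1-z$ holds for all real $z$. Taking $z=\pm s/\alpha$, we obtain $|s||r-1|\le\alpha L(r)+C_\alpha s^2$ for any $\alpha>0$ and $|s|\le\beta_k$. A small choice of $\alpha$ leads to
\[
\dot I_k\le b\pi_k-\frac\kappa2I_k+CI.
\]
Because $b\to b_\infty>0$ and $\dot b\to0$, it follows that $d(I_k/b)/dt\le\pi_k+CI$ for large $t$. Since $I_k\ge0$ and $I$ is integrable, $\log w_k(t)=\log w_k(0)+\sigma\Pi_k(t)$ is bounded below.

Consequently $I_k\le I/w_k\to0$, and so $y_k-x\to0$. Equation~(\ref{eq:her}) then gives
\[
\frac d{dt}(y_k-x)=b_\infty F+o(1).
\]
Thus $\int_t^{t+\tau}F\,dt'\to0$ for every $\tau>0$. Because $F$ is uniformly continuous, $F\to0$. This completes the proof of Result~\ref{res:her}.

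\section{RSP games}

We apply the results to the game analyzed by Masuda (2008). The payoffs are $f=Ax$, where
\[
A=\lambda\begin{pmatrix}0&-1&1+\epsilon\\1+\epsilon&0&-1\\-1&1+\epsilon&0\end{pmatrix}
\]
and $\lambda>0$ is the stake. The interior equilibrium is $x^*=(1/3,1/3,1/3)$.

\subsection{Cost of damping an oscillation}

In this and the next subsection, we assume $\epsilon=0$, $g=G(0)>0$, and an equal start. Set $\xi_a=y_a-x^*$ and $\xi=x-x^*$. On the tangent plane, $A/3$ is a rotation by a right angle multiplied by $\Omega=\lambda/\sqrt3$. We identify this Euclidean plane with $\mathbb C$. Writing $Qy_a=F+Q(y_a-x)$, we obtain, up to terms of second order,
\begin{equation}
\dot\xi_a=\beta_a\left[\mathrm i\Omega\xi+g(\xi-\xi_a)\right].\label{eq:lin}
\end{equation}

For $k=2$, Eq.~(\ref{eq:lin}) implies
\begin{equation}
\frac d{dt}\sum_a\frac{w_a|\xi_a|^2}{2\beta_a}=-gw_1w_2|\xi_2-\xi_1|^2.\label{eq:energy}
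\end{equation}
Only the zero solution has $\xi_1\equiv\xi_2$, so the equilibrium is exponentially stable, as Masuda found for equal class sizes. To leading order $E_a=3g|\xi_a-\xi|^2$, so that
\[
\sum_aw_a\beta_aE_a=3gw_1w_2(w_1\beta_2+w_2\beta_1)|\xi_2-\xi_1|^2.
\]
We integrate this using Eq.~(\ref{eq:energy}) and insert it in Eq.~(\ref{eq:law}). Exponential stability controls the neglected terms. For fixed parameters and $\xi(0)\to0$, we obtain
\begin{equation}
\Pi_2(\infty)-\Pi_1(\infty)=\frac{3(w_1\beta_2+w_2\beta_1)^2}{2w_1w_2\beta_1\beta_2(\beta_2-\beta_1)}\,|\xi(0)|^2+O(|\xi(0)|^3).
\end{equation}
The coefficient depends on neither the stake nor $G$, and it is at least $6/(\beta_2-\beta_1)$. It diverges as the two rates approach each other. Players who are only slightly slower lose little in each cycle, but the oscillation then lasts much longer.

\subsection{Reversal of the ranking}\label{sub:reversal}

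We next show that the threshold in Result~\ref{res:rank}(ii) cannot be lowered. Let $a<b$ and $\beta_a+\beta_b<\beta_k$. In the limit $w_k=1$, Eq.~(\ref{eq:lin}) gives $\xi=\xi(0)e^{\mathrm i\beta_k\Omega t}$ and
\[
\frac{\xi_a}\xi\to\frac{\beta_a(g+\mathrm i\Omega)}{g\beta_a+\mathrm i\Omega\beta_k}\qquad(t\to\infty).
\]
The excess payoff is $\pi_a=3\Omega|\xi|^2\,\mathrm{Im}(\xi_a/\xi)$, so that
\begin{equation}
\pi_a\to-3g\Omega^2|\xi(0)|^2\,\frac{\beta_a(\beta_k-\beta_a)}{g^2\beta_a^2+\Omega^2\beta_k^2}.\label{eq:rev}
\end{equation}
Our assumption means that $\beta_a(\beta_k-\beta_a)<\beta_b(\beta_k-\beta_b)$. For a sufficiently large stake, the limit in Eq.~(\ref{eq:rev}) is therefore larger for class $a$ than for class $b$.

Fix such a stake and a time $T$ at which $\Pi_a(T)>\Pi_b(T)$ in the linear system. By continuity, the inequality persists for positive class sizes with $w_k$ close to one. It then holds for Eq.~(\ref{eq:dyn}) when $|\xi(0)|$ is small enough, since the difference is of order $|\xi(0)|^2$ and the error is $O(|\xi(0)|^3)$. The payoff differences on $[0,T]$ tend to zero with $\xi(0)$. Thus the slower class wins under arbitrarily weak selection. Such a reversal can be arranged with three classes for any ratio $\beta_3/\beta_1>2$, by taking $\beta_2$ close to $\beta_1$.

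\subsection{Heritable rates}

Let $-1<\epsilon<0$, so that $x^*$ is unstable in the standard replicator dynamics, and assume the conditions of Result~\ref{res:her}. We show that $x$ converges to $x^*$ or approaches the boundary of the simplex.

If $F\to0$, then $x$ converges to one of the four zeros of $F$, which are $x^*$ and the vertices. Otherwise $w_k\to1$ and $\dot x=(\beta_k+\sigma)F+o(1)$. The product $V=x_1x_2x_3$ then satisfies
\[
\dot V=\tfrac32\lambda\epsilon(\beta_k+\sigma)V|x-x^*|^2+o(1).
\]
On each compact subinterval of $(0,1/27)$, $V$ eventually decreases at a rate bounded away from zero. Hence $V\to1/27$ or $V\to0$. No oscillation can persist away from the boundary.

\section{Discussion}

\subsection{Summary of the results}

In the extended replicator dynamics, payoff differences sort fast and slow players into different strategies, and imitation across classes mixes them again. Equation~(\ref{eq:law}) says that, from an equal start, the covariance between speed and payoff is the information stored by this sorting plus the information dissipated so far. It resembles the fitness flux theorem of Mustonen and L\"assig (2010), which relates the adaptation of a whole population to an entropy. Here the entropy measures a difference in earnings within the population.

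Masuda's suggestion that slowness can pay in the long run is therefore false for his two-rate model. Slower players can get ahead under other imitation rules (Sec.~\ref{sub:rules}), or in the presence of a third class whose rate exceeds the sum of the other two (Sec.~\ref{sub:reversal}).

\subsection{Selection of fast adaptors and of slow dispersers}

Strategies can be regarded as habitats between which players move. For unbiased movement in a spatially varying but constant environment, the slower of two otherwise identical species excludes the faster (Dockery et al., 1998). That conclusion can fail in periodic environments (Hutson et al., 2001). Imitation is movement biased by payoffs. Under the conditions of Result~\ref{res:her}, selection then has the opposite direction, and the time dependence of payoffs cannot reverse it. A lasting mixture of rates in a fluctuating population then requires something absent from the model, such as mutation or a cost of revision.

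\subsection{The ranking under strong selection is not fully determined}

For convex $G$ with $G(0)>0$ and payoffs of any size, the largest ratio $\beta_k/\beta_1$ that guarantees complete ordering from an equal start lies between $4/3$ and $2$. We have not determined its value. We also leave open whether the fastest class must earn the most under strong selection when the ratio exceeds $2$. The counterexample in Result~\ref{res:rules} uses payoffs that depend explicitly on time. Finally, all of our results concern infinite populations, and they do not address the random fluctuations in Masuda's individual-based simulations.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abdelraouf, H., Shamma, J.S., 2026. Can a learner regret using a no-regret algorithm? A control-theoretic study of performance dominance. arXiv:2603.03173.
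\item Ashkenazi-Golan, G., Plumb, E., Possnig, C., Zhang, Y., 2026. Delegate pricing to algorithms: when slow and steady wins the race. arXiv:2610.11675.
\item Dockery, J., Hutson, V., Mischaikow, K., Pernarowski, M., 1998. The evolution of slow dispersal rates: a reaction diffusion model. J. Math. Biol. 37, 61--83.
\item Duersch, P., Oechssler, J., Schipper, B.C., 2012. Unbeatable imitation. Games Econ. Behav. 76, 88--96.
\item Hutson, V., Mischaikow, K., Pol\'a\v{c}ik, P., 2001. The evolution of dispersal rates in a heterogeneous time-periodic environment. J. Math. Biol. 43, 501--533.
\item Masuda, N., 2008. Oscillatory dynamics in evolutionary games are suppressed by heterogeneous adaptation rates of players. J. Theor. Biol. 251, 181--189. arXiv:0803.1023.
\item Morimoto, T., 1963. Markov processes and the H-theorem. J. Phys. Soc. Jpn. 18, 328--331.
\item Mustonen, V., L\"assig, M., 2010. Fitness flux and ubiquity of adaptive evolution. Proc. Natl. Acad. Sci. USA 107, 4248--4253.
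\item Schlag, K.H., 1998. Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits. J. Econ. Theory 78, 130--156.
\item Semmann, D., Krambeck, H.-J., Milinski, M., 2003. Volunteering leads to rock-paper-scissors dynamics in a public goods game. Nature 425, 390--393.
\item Shahshahani, S., 1979. A new mathematical framework for the study of linkage and selection. Mem. Amer. Math. Soc. 17, no.~211.
\item Sinervo, B., Lively, C.M., 1996. The rock-paper-scissors game and the evolution of alternative male strategies. Nature 380, 240--243.
\item Szolnoki, A., Szab\'o, G., 2007. Cooperation enhanced by inhomogeneous activity of teaching for evolutionary Prisoner's Dilemma games. Europhys. Lett. 77, 30004.
\item Willems, J.C., 1972. Dissipative dynamical systems. Part I: General theory. Arch. Ration. Mech. Anal. 45, 321--351.
\item Wolfe, J.P., Plotkin, J.B., 2026. Multi-agent learning of reactive strategies in iterated games. arXiv:2610.15054.
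\item Zhang, J., Weissing, F.J., Cao, M., 2016. Fixation of competing strategies when interacting agents differ in the time scale of strategy updating. Phys. Rev. E 94, 032407.
\end{list}

\end{document}
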